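# Bivariate Two-Layer ReLU Classification: Topological Obstructions to Global Optimality with Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

For univariate two-layer ReLU classifiers with a free affine skip connection, Drabik et al. (2026) proved that every KKT point of norm minimization is globally optimal, and proposed extending this to multivariate inputs. We show that the theorem fails as soon as one irrelevant input coordinate is added, for a reason that no change of regularizer can remove. We construct planar datasets of $n$ points that two neurons can classify, yet at **every** width $3\le m\le n/10$, the set of zero-error networks has a connected component on which no neuron ever vanishes. This range of widths is optimal up to the constant. The components persist under perturbation of the data and contain arbitrarily suboptimal local minimizers. For odd widths, a single neuron can supply the labels. We also prove a universality theorem: for planar data labeled by nine neurons that read only one coordinate, the set of zero-error networks can have any finite simplicial complex as a homotopy retract.

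## 1 Introduction

Skip connections and overparameterization are two standard remedies for the nonconvexity of neural network training. For two-layer networks with weight decay, overparameterization provably helps once the width exceeds the sample size $n$ (Haeffele and Vidal, 2017; Kim et al., 2025). One would like guarantees that depend instead on how many neurons the task needs.

Drabik et al. (2026) obtained such a guarantee for univariate classification. With a free affine skip connection, all KKT points of norm minimization are global minimizers, at every width for which the data can be classified. They name multivariate inputs as a next step, which raises two questions:

1. If a few neurons can classify a multivariate dataset, does a skip connection make the landscape benign, perhaps with some spare neurons or a better regularizer?
2. How complicated can the set of classifiers of such a dataset be?

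We answer both already for two inputs, with labels that depend on only one of them. The main object is a *trap*: a connected component of the set of zero-error networks on which no output weight vanishes. Our contributions are as follows.

- **Traps at all widths up to linear.** One dataset that needs only two neurons has traps at all widths from $3$ to $n/10$. No dataset spanning the plane has a trap at width above $n-3$.
- **Suboptimality for every regularizer.** Traps are defined without reference to a loss or a norm. Ours contain suboptimal local minimizers for both norms of Drabik et al., for the regularized logistic loss, and for any coercive regularizer.
- **Universality.** Traps can carry any finitely presented fundamental group and arbitrary torsion in homology.

Thus the univariate hypothesis of Drabik et al. cannot be relaxed even to data arbitrarily close to a line, and even with width linear in $n$. Complete proofs are in the appendix.

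## 2 Setting

**Networks.** For $\mathbf x\in\mathbb R^d$, a network of width $m$ computes
$$f_\theta(\mathbf x)=u_0(\mathbf x)+\sum_{j=1}^m a_j\,\sigma(u_j(\mathbf x)),\qquad u_j(\mathbf x)=\langle w_j,\mathbf x\rangle+b_j,$$
where $\sigma(t)=\max\{0,t\}$ and $u_0$ is the skip connection. The vector $\theta$ collects all parameters. Unless stated otherwise, $d=2$ and $\mathbf x=(x,z)$. We call $z$ the *height*, the line $z=0$ the *axis*, and the zero set of $u_j$ the *kink line* of neuron $j$.

**Objectives.** A dataset consists of $n$ inputs $\mathbf x_i$ with labels $y_i\in\{\pm1\}$. The margin is $M(\theta)=\min_i y_if_\theta(\mathbf x_i)$. The two norm objectives, neither of which penalizes the skip connection, are
$$\Omega(\theta)=\frac12\sum_{j=1}^m\bigl(a_j^2+\|w_j\|^2\bigr),\qquad \Omega^{\mathrm b}(\theta)=\Omega(\theta)+\frac12\sum_{j=1}^m b_j^2 .$$
For a regularizer $R$, we consider the problem
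$$\min R(\theta)\quad\text{such that}\quad M(\theta)\ge1, \tag{P}$$
and the loss $L^\lambda(\theta)=\frac1n\sum_i\ell(y_if_\theta(\mathbf x_i))+\lambda R(\theta)$, where $\ell(t)=\log(1+e^{-t})$.

**Traps.** Let $V_m=\{\theta: M(\theta)>0\}$ be the open set of width-$m$ classifiers. A *trap* is a connected component of $V_m$ on which $a_1,\dots,a_m$ are all nonzero.

Suppose fewer than $m$ neurons suffice to classify the data. Then the existence of a trap makes $V_m$ disconnected, even modulo permuting, rescaling and reversing neurons, since these symmetries map traps to traps. A continuous trajectory along which $L^\lambda<(\log 2)/n$ cannot leave a trap.

**The univariate theorem.** We use the following for comparison (Drabik et al., 2026, Assumption 1 and Theorem 1). Let $d=1$, and suppose the sorted labels switch $r$ times. Assume the first two same-label segments lie left of the origin and the last two lie right of it. For $R\in\{\Omega,\Omega^{\mathrm b}\}$, every KKT point of (P), and in particular every local minimizer, is globally optimal over all widths. For $\Omega^{\mathrm b}$, the optimal function is unique and has $r-1$ kinks.

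The theorem applies, for example, to the input-label pairs
$$S_0=\{(-3,1),\,(-1,-1),\,(1,1),\,(2,-1)\}.$$
They are classified with margin $1$ by
$$g(z)=-z-2+2\sigma(z+1)-3\sigma(z-1),$$
which has a representation with $\Omega\le\Omega^{\mathrm b}=5\sqrt2<8$.

## 3 Main results

Three simple observations limit where traps can occur.

**Proposition 1.**

1. *If the inputs affinely span $\mathbb R^d$, there is no trap at width $m>n-d-1$.*
2. *A linearly separable dataset has no traps.*
3. *Under the hypotheses of the univariate theorem, there is no trap at width $m\ge r$.*

Our first theorem meets these limits in the dimension, in the width up to a constant factor, and, for odd widths, in the complexity of the labels.

**Theorem 1.** *For all $n\ge30$ and $\varepsilon>0$, there is a planar dataset of $n$ points with $|x|\le\varepsilon$ that reduces to $S_0$ when the coordinate $x$ is discarded, and for which the following hold at every width $3\le m\le n/10$.*

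1. *$V_m$ has a trap on which $\Omega(\theta)\ge (m/\varepsilon)\,M(\theta)$. Every network in it has $m$ distinct kink lines.*
2. *$V_m$ still has a trap after any sufficiently small perturbation of the inputs.*
3. *If $m$ is odd, $V_m$ still has a trap after the unique point of height $2$ is deleted. The remaining data can be classified by one neuron.*

*Proof sketch.* Place two negatively labeled points inside a parallelogram with positively labeled corners.

```
+-------+     +-------+     +-------+        +  label  1
|   :   |     |   :   |     |   :   |        o  label -1
| o : o |     | o : o |     | o : o |        :  kink line of a
|   :   |     |   :   |     |   :   |           convex neuron
+-------+     +-------+     +-------+
```

Suppose only one convex neuron crosses a parallelogram. Its kink line can never reach a corner, since the network would then be concave on a triangle with positive vertices and a negative point inside. A row of $k$ parallelograms therefore holds $k$ convex neurons in place, although one horizontal kink line could serve them all. The gaps between them occupy $k-1$ concave neurons. Nesting the parallelograms along a Cantor set makes every $k$ available in one dataset. A sheared copy and one extra point give both parities of $m$. ∎

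**Corollary 1.** *For the datasets and widths of Theorem 1, with $\varepsilon\le1/3$, the following hold.*

1. *For $R\in\{\Omega,\Omega^{\mathrm b}\}$, (P) has a local minimizer of value at least $m/\varepsilon$, whereas its infimum is less than $8$.*
2. *For $R\in\{\Omega,\Omega^{\mathrm b}\}$ and all sufficiently small $\lambda>0$, $L^\lambda$ has a positive-margin local minimizer that is not global.*
3. *Fix $n$, $m$, and any continuous coercive function $R$ of $(a_j,w_j,b_j)_{j=1}^m$. Then (P) has local minimizers whose values tend to infinity as $\varepsilon\to0$, while its infimum stays bounded.*

The dataset need not be chosen separately for each sample size.

**Corollary 2.** *There is a planar distribution, classified by $g$ with margin $1$, with the following property for all large $n$. With probability at least $1-1/n$, an i.i.d. sample of size $n$ has a trap at every width $3\le m\le n/(600\log^3 n)$.*

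Our second theorem answers question 2.

**Theorem 2.** *Let $K$ be a nonempty finite simplicial complex. For every sufficiently large odd $m$, there is a planar dataset of at most $4m$ points such that:*

1. *it is classified by a network of width $9$ that depends only on $z$;*
2. *for some union $W$ of traps in $V_m$, there are continuous maps $K\to W\to K$ whose composition is homotopic to the identity.*

*In particular, $H_i(K;\mathbb Z)$ is a direct summand of $H_i(V_m;\mathbb Z)$ for all $i$. If $K$ is connected, then $\pi_1(K)$ is a retract of the fundamental group of a trap.*

*Proof sketch.* We encode $K$ by a Boolean formula. Each variable is a convex neuron held in a parallelogram, where its kink line can pivot. Each clause is a short collinear triple labeled $1,-1,1$, which some convex kink line must cross. Reading off the crossings maps $W$ to the solution space of the formula, and an explicit family of networks provides a map back. ∎

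## 4 Discussion

Suboptimal KKT points of margin maximization without a skip connection were exhibited by Vardi et al. (2022), Lyu et al. (2021) and Drabik et al. (2026). Those results concern a particular norm. Kim et al. (2025) showed that uniqueness of minimal-norm interpolators with a skip connection fails beyond one dimension, which concerns global minimizers. Traps are a property of the feasible set itself.

The closest predecessor of Theorem 1 is Kuditipudi et al. (2019, Theorem 4). For each width, they construct a regression dataset, generated by two neurons, whose exact fits form a disconnected set. Their dataset is tailored to that width, and its input dimension grows with it. Here the dimension is two, only the signs of the outputs are constrained, a skip connection is available, and one open set of datasets serves linearly many widths. Remark 2 covers networks without a skip connection as well.

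Other obstructions have different sources. The spurious valleys of Venturi et al. (2019) do not cover the overparameterized case. The disconnected solutions of Nguyen (2021) require many outputs and differ by a permutation. The obstruction of Nurisso et al. (2024) comes from conserved quantities of gradient flow.

On the positive side, Zimmermann et al. (2026) show that a linear skip connection removes spurious minima for teachers with planar features. They assume Gaussian population loss, no biases, and nonnegative output weights, so there is no conflict with our results.

Bertschinger et al. (2023) proved algebraic universality for exact fitting with two inputs and two outputs. We know of no earlier topological universality theorem for two-layer classifiers. Three ideas in our proof of Theorem 2 come from elsewhere: encoding complexes by formulas (cf. Schnider and Weber, 2024), bounding occurrences by copying variables (cf. Tovey, 1984), and drawing clauses as points and literals as lines (Megiddo and Tamir, 1982). Proposition 1(1) is the usual Carathéodory argument.

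## 5 Conclusion

The global optimality provided by a skip connection for univariate classification does not survive a second input, even one that carries no additional information about the labels.

Some questions remain. We have not determined the best constant between $n/10$ and $n-3$, or whether a single dataset labeled by one neuron can have traps at all widths up to linear. Our results also do not say how often training from a standard initialization enters a trap.

# Appendix

A *positive* or *negative point* is an input with that label. Multiplying the hidden neurons' parameters by $\sqrt t$ and $u_0$ by $t>0$ multiplies $f_\theta$, $M$, $\Omega$ and $\Omega^{\mathrm b}$ by $t$. This scaling preserves each component of $V_m$.

## A Proofs of basic properties of traps

**Lemma 1.** *If $\theta$ lies in a trap, then the vectors $(\sigma(u_j(\mathbf x_i)))_{i=1}^n$, $j\in[m]$, are linearly independent modulo the value vectors of affine functions. In particular, each $u_j$ takes both signs on the inputs, and the zero sets of the $u_j$ are distinct.*

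*Proof.* Suppose $\sum_j\gamma_j\sigma(u_j)$ agrees on the inputs with an affine function $u$, where $\gamma\ne0$. Replacing $(a,u_0)$ by $(a+t\gamma,u_0-tu)$ preserves all training outputs for every $t\in\mathbb R$. Some $t$ makes an output weight vanish, a contradiction.

If $u_j$ did not take both signs, then $\sigma(u_j)$ would be affine on the inputs. If $u_j=cu_{j'}$ with $j\neq j'$, then $\sigma(u_j)-|c|\sigma(u_{j'})$ would be affine. ∎

**Lemma 2.** *Suppose some input lies in the interior of the convex hull of the inputs with the opposite label. For every trap $C$ and all $\mu,B>0$, the set $\{\theta\in C: M(\theta)\ge\mu,\ \Omega(\theta)\le B\}$ is compact.*

*Proof.* The set is closed, because $C$ is closed in $V_m$ and $\mu>0$. For $j\ge1$, the bound on $\Omega$ controls $a_j$ and $w_j$, and Lemma 1 gives $|b_j|\le\|w_j\|\max_i\|\mathbf x_i\|$.

It remains to bound $u_0$. Say the interior input $\mathbf x_0$ is negative. Then $u_0$ is uniformly bounded above at $\mathbf x_0$. It is uniformly bounded below at the positive points, hence on a ball around $\mathbf x_0$. This bounds both $u_0(\mathbf x_0)$ and the gradient of $u_0$. ∎

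*Proof of Proposition 1.* Part 1 follows from Lemma 1.

For part 2, add to $u_0$ a growing multiple of a separating affine function, until $y_iu_0(\mathbf x_i)>\sum_j|a_j|\sigma(u_j(\mathbf x_i))$ for all $i$. Then shrink the output weights to zero. This path stays in $V_m$.

For part 3, scaling and Lemma 2 show that (P) with $R=\Omega^{\mathrm b}$ attains its minimum over any trap. Traps are open, so the minimum is a local minimizer of (P). Its function has $r-1$ kinks by the univariate theorem, and $m$ kinks by Lemma 1. ∎

## B Frames

We now isolate the configurations that hold neurons in place.

A *cell* is a convex quadrilateral whose corners are positive points, such that each triangle spanned by three corners has a negative point in its interior. Two opposite edges are designated as its *sides*. An affine function *threads* the cell if it is strictly negative on one side and strictly positive on the other. We use the same word for its zero line.

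A *cross* consists of a side $PP'$ of a cell and two negative points $N,N'$, such that the segments $PP'$ and $NN'$ meet transversally at a point interior to both. Write that point as $\alpha P+(1-\alpha)P'=\beta N+(1-\beta)N'$, and define
$$\Delta(F)=\alpha F(P)+(1-\alpha)F(P')-\beta F(N)-(1-\beta)F(N').$$
If $F$ is convex and is affine on $PP'$, then $\Delta(F)\le0$. If $F$ is convex and is affine on $NN'$, then $\Delta(F)\ge0$.

A *frame* consists of $k$ cells and $l$ crosses on their sides, such that every affine $u\not\equiv0$ satisfies:

- **(F1)** If $u\le0$ on one side of a cell and $u\ge0$ on its other side, then $u$ has no zero in any other cell.
- **(F2)** There is at most one cross for which both $u$ has a zero on $NN'$ and $\Delta(\sigma\circ u)\le0$.

The *locked set* $W$ of the frame consists of all $\theta\in V_{k+l}$ such that $a_j>0$ and $u_j$ threads cell $j$ for each $j\le k$, and $a_j<0$ for each $j>k$.

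**Lemma 3.** *The locked set of a frame is a possibly empty union of traps. Being a frame with a nonempty locked set is preserved by sufficiently small perturbations of the inputs.*

*Proof.* The set $W$ is open and no output weight vanishes on it. It therefore suffices to show that $W$ is closed in $V_{k+l}$.

Let $\theta\in V_{k+l}$ be a limit of points of $W$. For $j\le k$ we have $a_j\ge0$, and $u_j$ is nonpositive on one side of cell $j$ and nonnegative on the other. For $j>k$ we have $a_j\le0$. By (F1), each neuron $j\le k$ is affine on every cell other than its own; this is trivial if $u_j\equiv0$. Hence
$$f_\theta-a_j\sigma(u_j)\ \text{ is concave on cell } j. \tag{1}$$

Suppose that for some $j\le k$, either $a_j=0$ or $u_j$ vanishes at a corner of cell $j$. Then neuron $j$ is affine on a triangle spanned by three corners: in the second case, take that corner and the opposite side. By (1), $f_\theta$ is concave on this triangle. It is positive at the vertices, hence at the negative point inside, a contradiction. So $a_j>0$ and $u_j$ threads cell $j$.

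Now take any cross. The labels give $\Delta(f_\theta)>0$. The skip connection contributes zero to this quantity. Each neuron $j\le k$ is convex and is affine on $PP'$, so it contributes at most zero. Thus some $j>k$ has $a_j<0$ and $\Delta(\sigma\circ u_j)<0$. Then $\sigma\circ u_j$ is not affine on $NN'$, so $u_j\not\equiv0$ has a zero there. By (F2), the $l$ crosses yield $l$ distinct indices. Hence $a_j<0$ for all $j>k$, and $\theta\in W$.

For perturbations, the conditions defining cells and crosses are open. If (F1) or (F2) failed for arbitrarily small perturbations, we could normalize the coefficients of the offending functions to unit length and pass to a limit. The limit would violate the same condition for the original dataset. Finally, membership of a fixed $\theta$ in $W$ is given by finitely many strict inequalities. ∎

A *row* consists of $k$ pairwise disjoint parallelograms, ordered from left to right, with horizontal edges on the same two lines $z=\pm h$. Their corners are positive points. Each has two chosen negative points on the axis in its interior, one to the left and one to the right of its center. The nonhorizontal edges are the sides. For $j<k$, the $j$-th cross consists of the right side and right negative point of parallelogram $j$, and the left negative point of parallelogram $j+1$.

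**Lemma 4.** *A row is a frame with $k$ cells and $k-1$ crosses.*

*Proof.* In each parallelogram, the left negative point is interior to both corner triangles that contain the left side, and likewise on the right. So each parallelogram is a cell.

Let $u$ be as in (F1). Its coefficient of $x$ is nonzero, since otherwise $u$ would vanish on the whole cell. So $u$ has exactly one zero at each height in $[-h,h]$, and that zero lies in the given cell. This proves (F1).

The segments $NN'$ are disjoint and lie on the axis. If $u\not\equiv0$ has zeros on two of them, then $u=cz$ with $c\ne0$. In that case $\Delta(\sigma\circ u)=|c|h/2>0$ for every cross. This proves (F2). ∎

The next lemma supplies the networks that make locked sets nonempty.

**Lemma 5.** *Let $v_1,\dots,v_{2k}$ be affine functions that strictly increase with $x$, and let*
$$f=-v_1+\sum_{i=1}^{2k-1}(-1)^{i+1}\sigma(v_i+v_{i+1}). \tag{2}$$
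*Suppose their zeros on some horizontal line satisfy $\xi_1<\dots<\xi_{2k}$. On that line, $f$ is negative on the intervals $(\xi_{2j-1},\xi_{2j})$ and positive outside their closures.*

*Proof.* The zero $p_i$ of $v_i+v_{i+1}$ lies in $(\xi_i,\xi_{i+1})$. Put $p_0=-\infty$ and $p_{2k}=\infty$. Between $p_{i-1}$ and $p_i$, the sum telescopes to $f=(-1)^iv_i$. ∎

We regard (2) as a network with output weights $\pm1$, listing the $k$ convex neurons first.

## C Proofs for traps at all widths

**The construction.** For each finite binary word $s$, define
$$\rho_s=\tfrac14\,8^{-|s|},\qquad c_\emptyset=0,\qquad c_{s0}=c_s-\tfrac12\rho_s,\qquad c_{s1}=c_s+\tfrac12\rho_s,$$
and let $J_s=(c_s-4\rho_s,\,c_s+4\rho_s)$. Then
$$J_\emptyset=(-1,1),\qquad J_{s0}=(c_s-\rho_s,\,c_s),\qquad J_{s1}=(c_s,\,c_s+\rho_s).$$
Thus $J_s$ and $J_t$ are disjoint unless one word is a prefix of the other.

Let $\mathcal C$ be the Cantor set of limits of $c_s$ along infinite words. The limit along a word with prefix $s$ is within $\frac47\rho_s$ of $c_s$. Put
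$$U_s(x,z)=x-c_s+2\rho_sz,\qquad Q_s=\{|U_s|\le\rho_s,\ |z|\le1\}\subset J_s\times[-1,1].$$
Let $T(x,z)=(x+10z,z)$. Define an infinite labeled set $\Sigma$ as follows.

- Its positive points are the corners of all the parallelograms $Q_s$ and $T(Q_s)$.
- Its negative points are those of $\mathcal C\times\{0\}$, together with $N^\star=T(c_0-3\rho_0,\tfrac32)$. Here the subscript is the one-letter word $0$.

The first coordinate of $N^\star$ lies in $(14,16)$, and all of $\Sigma$ has $|x|<16$.

A *cut* is a finite set $\Gamma$ of words that contains the word $0$ and exactly one prefix of each infinite word. A finite dataset $S\subset\Sigma$ is *rich* for $\Gamma$ if it contains $N^\star$ and, for each $s\in\Gamma$:

- the eight corners of $Q_s$ and $T(Q_s)$;
- a negative point in each of $J_{s0}\times\{0\}$ and $J_{s1}\times\{0\}$.

**Lemma 6.** *Let $S$ be rich for a cut $\Gamma$ of size $k$, and let $m\in\{2k-1,2k\}$. Then $S$ has a frame with a nonempty locked set $W\subset V_m$, on which*
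$$\sum_{j=1}^m|a_jw_{j,1}|\ge m\,M(\theta).$$
*For odd $m$, the frame does not use $N^\star$.*

*Proof.* The parallelograms $Q_s$, $s\in\Gamma$, form a row. So do their images under $T$, which fixes the axis.

*A classifier.* Let $f_\Gamma$ be (2) for the functions $U_s+\frac34\rho_s$ and $U_s-\frac34\rho_s$, with $s\in\Gamma$ taken from left to right. Its convex neurons are $\sigma(2U_s)$, and $U_s$ threads $Q_s$.

For $|z|\le\frac32$, the strip $|U_s|\le\frac34\rho_s$ has $x\in J_s$. So Lemma 5 applies at these heights: $f_\Gamma$ is negative in the interiors of the strips and positive outside the strips. In particular, it is negative on $\mathcal C\times\{0\}$. It is also negative at $T^{-1}N^\star$, where $U_0$ vanishes.

Next, let $D_s=J_s\setminus(J_{s0}\cup J_{s1})$. These sets are pairwise disjoint over all words. Both horizontal edges of $Q_s$ have $x\in D_s$. Hence no corner of $Q_t$ lies in $Q_s$ when $t\ne s$, while the corners of $Q_s$ itself have $|U_s|=\rho_s$. So $f_\Gamma$ is positive at the corners of every $Q_t$. It is also positive at their images under $T$ and $T^{-1}$, which have $|x|>9$.

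*Odd width.* By the preceding paragraphs, $f_\Gamma\circ T^{-1}$ classifies all of $\Sigma$. It therefore lies in the locked set of the row $(T(Q_s))_{s\in\Gamma}$.

*Even width.* Take the row $(Q_s)_{s\in\Gamma}$, and let $N$ be the right negative point of its last cell $Q_{s^\dagger}$. Along the segment $NN^\star$ we have $dx/dz>13/\frac32>8$. So the segment leaves $Q_{s^\dagger}$ at a height in $(0,\frac14)$. As $U_{s^\dagger}$ increases along it, it leaves transversally through the right side. This gives a $k$-th cross.

To verify (F2), suppose $u\not\equiv0$ has a zero on $NN^\star$ and a zero $(x_0,0)$ on the axis segment of cross $j<k$. We show that $\Delta(\sigma\circ u)>0$ for cross $j$. Note that $(x_0,0)$ is strictly left of $N$.

- If $u(N)=0$, then $u$ is a multiple of $z$, and the claim holds as in Lemma 4.
- Otherwise, up to positive scaling, $u=\pm(x-x_0-\tau z)$ with $\tau>8$. All four points of cross $j$ have $|x|<1$. So $|u|<2$ at its negative points, and $u>6$ at one of its positive points. Since $\alpha=\frac12$, we get $\Delta(\sigma\circ u)>3-2>0$.

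We thus have a frame with $k$ cells and $k$ crosses. For large $A$, the network $f_\Gamma-A\sigma(z-1)$ classifies $\Sigma$ and lies in its locked set.

*The norm bound.* In either case, let $\theta\in W$, and let neuron $j$ thread the cell of the word $s$. By (1), $f_\theta$ is concave on each side of that cell. So it is at least $M(\theta)$ at their midpoints $(c_s\pm\rho_s,0)$. At a negative point between these midpoints, $f_\theta$ therefore lies at least $2M(\theta)$ below its chord.

On this interval, the concave function in (1) lies on or above its chord, and $a_j\sigma(u_j)$ lies at most $|a_jw_{j,1}|\rho_s/2$ below its chord. Hence $|a_jw_{j,1}|\ge4M(\theta)/\rho_s\ge2M(\theta)$. Summing over the $k\ge m/2$ cells completes the proof. ∎

Let $\Gamma_2=\{0,1\}$. To obtain $\Gamma_{k+1}$ from $\Gamma_k$, take the leftmost of the shortest words that begin with $1$, and replace it by its two children. Each $\Gamma_k$ is a cut of size $k$.

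*Proof of Theorem 1.* Let $q=\lfloor(n+15)/18\rfloor$, so that $2q\ge(n-2)/9\ge n/10$. The cuts $\Gamma_2,\dots,\Gamma_q$ involve $2q-2$ words. Take the eight corners for each of them, the two negative points required by each word of $\Gamma_q$, and $N^\star$. These are at most $18q-15\le n$ points, and they are rich for all of $\Gamma_2,\dots,\Gamma_q$. Add points of $\mathcal C\times\{0\}$ until there are $n$.

For $3\le m\le n/10$, apply Lemma 6 with $k=\lceil m/2\rceil$. Then transform the inputs by
$$(x,z)\mapsto(\varepsilon x/16,\ 2z-1). \tag{3}$$
The heights $-1,0,1,\frac32$ become $-3,-1,1,2$, as required. Frames and their locked sets are carried along by this affine change, and each $w_{j,1}$ is multiplied by $16/\varepsilon$.

Since $\Omega\ge\sum_j|a_jw_{j,1}|$, part 1 follows from Lemmas 1, 3 and 6. Part 2 follows from Lemma 3. For part 3, the odd-width frames do not use $N^\star$, and $g$ without its last neuron classifies the other points. ∎

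*Proof of Corollary 1.* Let $C$ be the trap of Theorem 1. By scaling and Lemma 2, each $R$ under consideration attains its minimum on $C\cap\{M\ge1\}$. As $C$ is open, this gives a local minimizer of (P), at which $\Omega\ge m/\varepsilon$. The network $g$, padded with zero neurons, is feasible for every $\varepsilon$. This proves parts 1 and 3.

For part 2, scaling up any network in $C$ shows that $\inf_CL^\lambda\to0$ as $\lambda\to0$. We also have
$$L^\lambda\ge\ell(M)/n+\lambda\Omega.$$
So by Lemma 2, sublevel sets of $L^\lambda$ in $C$ at levels below $(\log2)/n$ are compact. For small $\lambda$, the infimum over $C$ is therefore attained at a local minimizer, whose margin $M_\lambda$ tends to infinity as $\lambda\to0$. Since $m/\varepsilon\ge9$, its value is at least $\ell(M_\lambda)/n+9\lambda M_\lambda$.

Now scale $g$ to margin $M_\lambda+\log(2n)$. Its logistic loss is at most $e^{-M_\lambda}/(2n)\le\ell(M_\lambda)/n$. Its regularizer is less than $8(M_\lambda+\log(2n))$, which is below $9M_\lambda$ for small $\lambda$. So the local minimizer is not global. ∎

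*Proof of Corollary 2.* Sample from $\Sigma$ by choosing one of the following three options uniformly, and then apply (3) with $\varepsilon=1$.

- Take $N^\star$.
- Take the point of $\mathcal C\times\{0\}$ given by a uniformly random infinite word.
- Choose a length $j\ge1$ with probability $1/(j(j+1))$, then a uniform word of that length, then one of its eight corners uniformly.

Let $H$ be maximal with $2^H\le n/(300\log^3n)$. Richness for all cuts with words of length at most $H$ requires hitting fewer than $21\cdot2^H$ sets. Each has probability at least $1/(24H(H+1)2^H)$.

For large $n$ we have $H(H+1)\le3\log^2n$, so each set is missed with probability at most $n^{-4}$. With probability at least $1-1/n$, the sample is therefore rich for every $\Gamma_k$ with $k\le2^{H-1}+1$. Lemmas 3 and 6 give traps at all widths $3\le m\le2^H$, and $2^H\ge n/(600\log^3n)$. ∎

*Remark 1 (many traps).* Suppose $q=2^H+1$ with $H\ge2$ in the proof of Theorem 1. Splitting any half of the $2^{H-1}$ words of length $H$ that begin with $1$ gives a cut for which the dataset is rich. These cuts all have the same size. Since the sets $D_s$ are disjoint, no line threads two different cells $T(Q_s)$, so the convex kink lines determine the cut. Hence a single width has at least $\binom{2^{H-1}}{2^{H-2}}$ traps that represent pairwise disjoint sets of functions. This number is exponential in $n$.

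*Remark 2 (no skip connection).* For $k\ge6$, the cut $\Gamma_k$ has three consecutive words of equal length. The left boundaries of their strips are parallel. After rescaling the functions in (2) by positive factors, we may therefore assume $v_{i+2}=v_i+v_{i+4}$ for some odd $i$. Lemma 5 still applies, and each convex kink line stays within its strip.

Apply $\sigma(v)=\sigma(-v)+v$ to the terms numbered $1,\dots,i-1,i+2,i+3$. The skip connection becomes $-(v_i-v_{i+2}+v_{i+4})=0$. So for $m\ge11$, the locked set contains networks without a skip connection. Since $g$ can be represented by four neurons without one, the classifiers of that architecture also form a disconnected set for all $11\le m\le n/10$.

## D Proofs for universality

Let $\Phi$ be a formula in conjunctive normal form, with literals written as $t_v$ and $-t_v$. Let $\mathrm{Sat}(\Phi)$ be the set of real vectors $t$ for which every clause has a literal of positive value. We say that $\Phi$ *carries* $K$ if there are continuous maps $\alpha\colon K\to\mathrm{Sat}(\Phi)$ and $\beta\colon\mathrm{Sat}(\Phi)\to K$ with $\beta\alpha\simeq\mathrm{id}$.

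For a line $x=c+\tau z$, we call $c$ its *pivot* and $\tau$ its *slope*. We first draw a suitable formula in the plane.

**Lemma 7.** *There is a formula $\Phi$ that carries $K$, together with:*

- *distinct points $p_C$ at heights in $\{1,2,3,4\}$, one for each clause $C$;*
- *distinct pivots $c_v$, one for each variable;*
- *for each variable, slopes $\tau_v^+\ne\tau_v^-$ in the interior of a compact interval $I_v$.*

*For $\tau\in I_v$, the line $x=c_v+\tau z$ contains $p_C$ exactly when $\tau=\tau_v^+$ and $t_v\in C$, or $\tau=\tau_v^-$ and $-t_v\in C$.*

*Proof.* *The formula.* Realize $K$ in the standard simplex on vertex set $[N]$. Take the clause $t_1\vee\dots\vee t_N$ and, for each nonempty nonface $F$, the clause $\bigvee_{v\in F}(-t_v)$. Define
$$\alpha(p)_v=p_v-\frac1{2N},\qquad \beta(t)_v=\frac{\sigma(t_v)}{\sum_{v'}\sigma(t_{v'})}.$$
These maps have the required ranges. The support of $\beta\alpha(p)$ is contained in that of $p$, so the straight-line homotopy to the identity stays in $K$.

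To *split* a literal $\zeta$ in some of the clauses containing it, replace it there by a new variable $t'$, and add the clause $(-t')\vee\zeta$. Forgetting $t'$ maps the new solution space into the old one. By compactness, there is $\eta>0$ such that at every point of $\alpha(K)$, each old clause has a literal exceeding $\eta$. Setting $t'=\zeta-\eta$ then lifts $\alpha$ to the new solution space. So splitting preserves the property of carrying $K$.

If a variable has at least four occurrences, split two that have the same sign. Its number of occurrences drops by one, and the new variable has three. Repeat until every variable has at most three occurrences. Call the resulting variables $t_j$ and clauses *main*.

Finally, split each of their occurrences separately. The $i$-th occurrence $e_{ji}t_j$, where $i\le3$ and $e_{ji}=\pm1$, produces a *connector* variable $t_{ji}$ and a *link* clause $(-t_{ji})\vee e_{ji}t_j$.

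*The drawing.* Choose reals $X_j$ for the main variables and $Y_C$ for the main clauses, linearly independent over $\mathbb Q$. Initially put link clause $(j,i)$ at $(X_j,i)$ and main clause $C$ at $(Y_C,4)$. Give $t_j$ the line $x=X_j$. Give a connector $t_{ji}\in C$ the line through its two clause points, namely
$$x=\frac{(4-z)X_j+(z-i)Y_C}{4-i}.$$
By linear independence, the pivots are distinct, and each line contains only the points of its own clauses.

Now perturb by a small $\kappa>0$. Move link clause $(j,i)$ to $(X_j+e_{ji}i\kappa,\,i)$. Give $t_j$ the pivot $X_j$ and slopes $\tau_j^\pm=\pm\kappa$. For a connector, take a pivot at distance $\kappa$ from that of the line through its two clause points. Let $\tau^+$ and $\tau^-$ be the slopes from this pivot to its main and link clause respectively; they are distinct.

Let $I_v$ be the interval between $\tau_v^-$ and $\tau_v^+$, extended by $\kappa$ at both ends. As $\kappa\to0$, all lines with pivot $c_v$ and slope in $I_v$ converge to the initial line of $v$. So for small $\kappa$ they avoid the points of all clauses in which $v$ does not occur, and the pivots remain distinct. ∎

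*Proof of Theorem 2.* Take $\Phi$ and its drawing from Lemma 7, and write $m=2k-1$. By rescaling $\alpha$, and $\beta$ inversely, we may assume that at every point of $\alpha(K)$, each clause has a literal of value at least $2$.

**The dataset.** Add pivots until there are $k$, and number all pivots from left to right. The last pivot is a new one, and the other new ones are called *spacers*. Arrange that pivots $1$ and $k-1$ are spacers, and that no two variable pivots are adjacent. This is possible for all large $k$.

Give every new pivot the interval $I_v=[-G-1,-G+1]$. Choose $G$ so large that every $p_C$ lies strictly to the right of every line with a new pivot and a slope in this interval. Fix a slope $\tau^\star$ outside all the intervals $I_v$.

For small $h,\delta>0$, the dataset consists of the following.

- For each pivot $v$: the four positive points $(c_v+\tau z,z)$, where $z=\pm h$ and $\tau$ is an endpoint of $I_v$, and the two negative points $(c_v\pm\delta/2,0)$.
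- For each clause $C$: the negative point $p_C$ and the positive points $p_C^\pm=p_C\pm h(\tau^\star,1)$. Let $E_C$ be the segment from $p_C^-$ to $p_C^+$.

The four positive points of pivot $v$ span a parallelogram centered at $(c_v,0)$, which we call cell $v$. Any line threading it has slope in $I_v$ and pivot $c_v+O(h)$. We choose $h<1/2$ so that the cells are disjoint and the following hold.

- **(a)** A line threading cell $v$ meets $E_C$ only if $v$ is a variable occurring in $C$. It does not meet both a segment whose clause contains $t_v$ and a segment whose clause contains $-t_v$.
- **(b)** The lines $x=c_v+\tau_v^\pm z$ contain none of the points $p_C^\pm$.
- **(c)** The function $U_k=x-c_k+Gz$ is positive on every $E_C$.

If (a) failed for arbitrarily small $h$, a limit of the offending lines would contradict Lemma 7 or the choice of $G$. For (b), each of these finitely many lines either misses $p_C$, or passes through it with a slope different from $\tau^\star$. Condition (c) follows from the choice of $G$.

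Next choose $\delta$ so that the following hold.

- **(d)** Within $|z|\le h$, the strip $|x-c_v-\tau z|\le\delta$ lies in cell $v$ and avoids its sides. This is required for all $\tau$ between $\tau_v^-$ and $\tau_v^+$ if $v$ is a variable, and for $\tau=-G$ otherwise.
- **(e)** The strips with $\tau=\tau_v^\pm$ contain none of the points $p_C^\pm$, and $U_k>\delta$ on every $E_C$.

Condition (d) can be met because those slopes form a compact subset of the interior of $I_v$. Condition (e) can be met by (b) and (c).

There are $6k+O_K(1)\le4m$ points for large $m$. The negative points have heights $i\in\{0,\dots,4\}$, and the positive points have heights $i\pm h$. Lemma 5, with the coordinates exchanged and the ten zeros $i\pm h/2$, gives the width-$9$ classifier of part 1.

The cells form a row. By Lemmas 3 and 4, its locked set $W\subset V_m$ is a union of traps.

**From networks to solutions.** For $\theta\in W$, let
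$$\chi_{v,C}=\sigma\bigl(-u_v(p_C^-)\,u_v(p_C^+)\bigr),\qquad \psi(\theta)_v=\sum_{C\ni t_v}\chi_{v,C}-\sum_{C\ni-t_v}\chi_{v,C}.$$
The map $\psi$ is continuous. By (a), if $\chi_{v,C}>0$ for some $v\le k$, then $v$ occurs in $C$, and its literal there is positive at $\psi(\theta)$.

The labels prevent $f_\theta$ from being concave on any $E_C$. So for each $C$, some neuron with positive output weight has $\chi_{v,C}>0$. Hence $\psi$ maps $W$ into $\mathrm{Sat}(\Phi)$.

**From solutions to networks.** Let $t\in\alpha(K)$, and let $A,H>0$ be constants to be chosen. For a variable $v$, let $\tau_v(t)$ equal $\tau_v^-$ when $t_v\le-1$ and $\tau_v^+$ when $t_v\ge1$, and interpolate linearly in between. Put
$$U_v=x-c_v-\tau_v(t)z,\qquad A_v=1+A\,\sigma(|t_v|-1).$$
For a spacer, put $U_v=x-c_v+Gz$ and $A_v=1$. For the last pivot, put $A_k=H$.

Let $\varphi(t)$ be the network (2) for the functions $A_v(U_v+\delta)$ and $A_v(U_v-\delta)$, $v=1,\dots,k$. It depends continuously on $t$. By (d) and Lemma 5, it classifies all points in the cells, and its convex neurons $\sigma(2A_vU_v)$ thread their cells.

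It remains to classify the clause points. In (2), delete every function that belongs to a spacer. These functions do not depend on $t$, $A$ or $H$, and $\sigma$ is $1$-Lipschitz. So on the segments $E_C$, the deletion changes the output by at most a constant $B$ independent of $t$, $A$ and $H$.

Every neighbor of a non-spacer is a spacer, so what remains is a sum of separate contributions. Each variable contributes
$$A_v\bigl(2\sigma(U_v)-\sigma(U_v+\delta)-\sigma(U_v-\delta)\bigr)=-A_v\,\sigma(\delta-|U_v|).$$
By (c), the last pivot contributes $H(U_k-\delta)$. Hence on every $E_C$,
$$\Bigl|f_{\varphi(t)}-H(U_k-\delta)+\sum_{v\text{ variable}}A_v\,\sigma(\delta-|U_v|)\Bigr|\le B. \tag{4}$$

Using (e), choose $H$ so that $H(U_k-\delta)>B+k\delta$ at all points $p_C^\pm$. At such a point, a variable with $|t_v|\le1$ adds at most $\delta$ to the sum in (4). A variable with $|t_v|>1$ adds zero, by (e). So $f_{\varphi(t)}(p_C^\pm)>0$.

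Each clause $C$ has a literal of value at least $2$. Its variable satisfies $U_v(p_C)=0$ and $A_v\ge A$, so
$$f_{\varphi(t)}(p_C)\le HU_k(p_C)+B-A\delta.$$
Choose $A$ so that the right side is negative for all $C$. Then $\varphi$ maps $\alpha(K)$ continuously into $W$.

**The composition.** For $t\in\alpha(K)$ and any clause $C$, take a literal of $C$ with value at least $2$. The kink line of its variable in $\varphi(t)$ crosses $E_C$ transversally at $p_C$. So $\chi_{v,C}>0$, and the same literal is positive at $\psi\varphi(t)$.

The segment from $t$ to $\psi\varphi(t)$ therefore lies in $\mathrm{Sat}(\Phi)$. Consequently
$$(\beta\psi)\circ(\varphi\alpha)\simeq\beta\alpha\simeq\mathrm{id}_K,$$
which proves part 2. The statements about homology and fundamental groups follow by functoriality, since $W$ is a union of components of $V_m$. ∎
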